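# A nearly optimal sweep algorithm for the row–column group lasso proximal step, and the exact rate of the Dykstra-like algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Inexact proximal gradient methods evaluate the proximal operator of an overlapping group lasso penalty by repeated sweeps over the groups. The best guarantee known to us after $k$ sweeps is an objective error $O(k^{-2})$. We give an algorithm whose certified error is $O(k^{-4})$, up to logarithmic factors, for arbitrary overlapping Euclidean groups. For the row–column penalty of CUR-like factorization, no deterministic method built from entrywise operations and symmetric row, column and global reductions can improve the exponent $4$ uniformly in the matrix size.

We also find the exact worst-case asymptotic rate of the usual inner solver, the Dykstra-like algorithm. On $n\times n$ matrices, $n\ge2$, its squared distance to the solution after $r$ iterations is of order $r^{-1-1/(4^{n-1}-1)}$. For $n\ge3$, a relative-error proximal gradient method with stepsizes in a fixed positive interval that cold-starts this solver can need order $\eta^{-4+2^{5-2n}}$ inner iterations to reach an $\eta$-stationary point. With the new algorithm, $O(\eta^{-5/2}\log^2(1/\eta))$ sweeps suffice for nonconvex problems with an $L$-Lipschitz gradient, an objective bounded below, and stepsizes in $[t_{\min},1/L]$.

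**Keywords** inexact proximal gradient algorithms · overlapping group lasso · Dykstra-like algorithm · error bounds · lower complexity bounds

**Mathematics Subject Classification (2010)** 90C25 · 90C26 · 90C60 · 65K05

## 1 Introduction

We study the cost of the proximal steps in the composite problem

$$\min\ F(x):=f(x)+g(x),\qquad g(x)=\sum_{G\in\mathcal G}\lambda_G\|x_G\|,\qquad x\in\mathbb R^N. \tag{P}$$

Here $\mathcal G$ is a finite family of groups of coordinates, $x_G$ is $x$ with the coordinates outside $G$ set to zero, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.

**Assumption 1** *(A1) All $\lambda_G$ are positive, and each coordinate lies in at most $\omega$ groups, where $\omega\ge1$.*

*(A2) $f$ has an $L$-Lipschitz gradient, and $F_*:=\inf F>-\infty$.*

We put $\Lambda^2=\omega\sum_G\lambda_G^2$ and $\lambda_{\min}=\min_G\lambda_G$. The main example, with $\omega=2$, is the row–column penalty

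$$g(X)=g_1(X)+g_2(X):=\lambda_{\rm row}\sum_{i=1}^n\|X^{(i)}\|+\lambda_{\rm col}\sum_{j=1}^m\|X_{(j)}\|,\qquad X\in\mathbb R^{n\times m}. \tag{1}$$

After the stepsize is absorbed into the weights, a proximal gradient step requires

$$x^*=\operatorname{prox}_g(z)=\operatorname*{argmin}_x\ P(x),\qquad P(x):=\tfrac12\|x-z\|^2+g(x). \tag{2}$$

Problem (2) has a closed-form solution for tree-structured groups [10], and its analogue with $\ell_\infty$ norms is a network flow problem [14]. For general Euclidean groups it is solved iteratively. This has made (1) and related penalties standard test cases for inexact proximal gradient methods, with absolute errors [17] or relative errors [3,8,9]. The usual inner solver for (1) is the following one, written in dual form.

> **Dykstra-like algorithm** (Bauschke and Combettes [2])
>
> Let $\Pi_{\rm row}$ project each row onto the ball of radius $\lambda_{\rm row}$, and define $\Pi_{\rm col}$ likewise. Set $V_0=0$, and for $r=1,2,\dots$ compute
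> $$U_r=\Pi_{\rm row}(Z-V_{r-1}),\qquad V_r=\Pi_{\rm col}(Z-U_r),\qquad X_r=Z-U_r-V_r. \tag{3}$$

Recently, Hoai, Hao and Yao [9] combined (3) with a relative error criterion and adaptive stepsizes. For a class of nonconvex $f$ which they call Quacavex, they obtain an $\eta$-stationary point in $O(\eta^{-2})$ outer iterations. In their experiments the number of inner iterations often equals the number of outer ones, but they prove no bound on it. This raises two questions. How expensive can the inner loop be? And how fast can an inner solver be if its iterations are as simple as (3)?

We call one evaluation of all group norms, followed by a coordinatewise update, a *sweep*. Accelerated dual and primal–dual methods for (2) have the rate $O(k^{-2})$ after $k$ sweeps [7,13]. For general strongly convex sums accessed through the proximal operators of their terms, this rate is optimal [21]. We show that group penalties admit a better one. Our results are as follows.

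- **A faster algorithm.** For arbitrary groups and every $z$, Algorithm 3.1 certifies an error $\varepsilon\Lambda^2$ in $O\big(\varepsilon^{-1/4}\log^2(\Lambda/(\lambda_{\min}\varepsilon))\big)$ sweeps (Theorem 4.1).
- **A matching exponent.** For (1), every sweep method in the sense of Definition 2.2 needs order $\varepsilon^{-1/4}$ sweeps on some matrix of size $O(\varepsilon^{-1/4})$ (Theorem 5.1).
- **The exact rate of (3).** It is governed by the length of the longest path in the bipartite graph of nonzero entries of $Z$ (Theorem 6.1). On $5\times5$ matrices the squared error can already decay as slowly as $r^{-256/255}$.
- **The total inner cost.** With (3) as inner solver, the methods of [9] can need nearly $\eta^{-4}$ inner iterations, even for convex quadratic $f$. With Algorithm 3.1 they need $O(\eta^{-5/2}\log^2(1/\eta))$ sweeps under the assumptions of [9] (Theorems 7.1 and 7.2).

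All statements concern exact arithmetic. The lower bound of Theorem 5.1 does not cover methods that factorize matrices, randomize, or otherwise treat the indices asymmetrically.

Section 2 collects preliminaries. Sections 3 and 4 present and analyze the new algorithm, and Section 5 proves the lower bound. Section 6 treats the Dykstra-like algorithm, Section 7 the total cost of solving (P), and Section 8 concludes.

## 2 Preliminaries

Let $B$ be the set of sums $\sum_Gu_G$, where $u_G$ is supported on $G$ and $\|u_G\|\le\lambda_G$. Then $g(x)=\max_{u\in B}\langle u,x\rangle$. By the Cauchy–Schwarz inequality, $\|u\|\le\Lambda$ on $B$, so $g$ is $\Lambda$-Lipschitz. By Moreau's decomposition, $x^*$ is the point of least norm in $z-B$, and $g(x^*)=\langle z-x^*,x^*\rangle$.

As usual, $u\in\partial_\epsilon g(x)$ means that $g(y)\ge g(x)+\langle u,y-x\rangle-\epsilon$ for all $y$. Since $g$ is positively homogeneous, every such $u$ lies in $B$. Following [9], a point $x$ is *$\eta$-stationary* if there is $\nu\in\nabla f(x)+\partial_\epsilon g(x)$ with $\max\{\|\nu\|,\epsilon\}\le\eta$.

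**Definition 2.1** For $\tilde x\in z-B$, put $\operatorname{gap}(\tilde x)=g(\tilde x)-\langle z-\tilde x,\tilde x\rangle$. Such a point is an *$\varepsilon$-solution* of (2) if $\operatorname{gap}(\tilde x)\le\varepsilon\Lambda^2$.

**Lemma 2.1** *If $\tilde x\in z-B$, then $z-\tilde x\in\partial_{\operatorname{gap}(\tilde x)}g(\tilde x)$, and*

$$P(\tilde x)-P(x^*)\le\operatorname{gap}(\tilde x),\qquad \|\tilde x-x^*\|^2\le\operatorname{gap}(\tilde x).$$

*Proof* Put $u=z-\tilde x$ and $u^*=z-x^*$. The first claim is the inequality

$$g(y)\ge\langle u,y\rangle=g(\tilde x)+\langle u,y-\tilde x\rangle-\operatorname{gap}(\tilde x).$$

Adding $\frac12\|y-z\|^2\ge\frac12\|\tilde x-z\|^2-\langle u,y-\tilde x\rangle$ gives the second. Finally,

$$\|\tilde x-x^*\|^2=\langle u^*-u,\tilde x\rangle+\langle u,x^*\rangle-g(x^*)\le g(\tilde x)-\langle u,\tilde x\rangle.\qquad\square$$

**Definition 2.2 (Sweep method)** A *sweep method* for (1)–(2) keeps a state, from an arbitrary set, at each entry $(i,j)$. The initial state is $Z_{ij}$. A sweep replaces every state by a function of that state and of three multisets: the states in row $i$, the states in column $j$, and all states. The output at an entry is a function of its final state. These functions are the same for all entries. They may depend on $n$, $m$, the weights, the accuracy and the sweep number.

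One iteration of (3) consists of two sweeps. The definition allows row norms, column norms and global inner products. It therefore covers accelerated gradient, primal–dual, ADMM and conjugate gradient iterations built from these operations and started from $0$ or $Z$, including their line searches and restarts.

**Lemma 2.2 (Nesterov's method [5, Theorem 3.18])** *Let $Q$ be $1$-smooth and $\sigma$-strongly convex on a Euclidean space, with minimizer $\bar x$. Starting from $y_0=x_0$, let*

$$x_{k+1}=y_k-\nabla Q(y_k),\qquad y_{k+1}=x_{k+1}+\tfrac{1-\sqrt\sigma}{1+\sqrt\sigma}(x_{k+1}-x_k).$$

*Then $Q(x_T)-Q(\bar x)\le\frac{1+\sigma}2e^{-T\sqrt\sigma}\|x_0-\bar x\|^2$. In particular, $\|x_T-\bar x\|^2\le(1+1/\sigma)e^{-T\sqrt\sigma}\|x_0-\bar x\|^2$.*

## 3 A new sweep algorithm for the proximal subproblem

Smoothing each norm quadratically below a threshold of order $\theta$, as in [16], gives a condition number of order $1/\theta$ and an error of order $\theta$. Below the threshold we use the power $1+\theta$ instead, and we switch to a quadratic only at a much lower floor. The error falls to order $\theta^2$. The condition number remains of order $1/\theta$, but in a diagonal metric that depends on the group norms of the unknown solution. We learn these norms up to a constant factor by halving the floor repeatedly.

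**Definition 3.1** Fix $\theta\in(0,\frac12]$ and put

$$s_G(x)=\frac{\|x_G\|}{\theta\omega\lambda_G},\qquad w(s)=\begin{cases}s^{\theta-1},&0<s\le1,\\ s^{-1},&s\ge1.\end{cases}$$

Let $I$ be a family of closed intervals $I_G$ with endpoints $0<l_G\le h_G\le\infty$. Let $c_G(x)$ be the point of $I_G$ nearest to $s_G(x)$, and define

$$u_I(x)=\frac1{\theta\omega}\sum_Gw(c_G(x))\,x_G,\qquad d_i=1+\frac1{\theta\omega}\sum_{G\ni i}w(l_G). \tag{4}$$

When every $I_G$ equals $[\mu,\infty)$, we write $u_\mu$ for $u_I$.

The function $w$ is decreasing, while $sw(s)$ is nondecreasing and at most $1$. The term of $u_\mu(x)$ belonging to $G$ has norm $\lambda_Gs_Gw(\max\{s_G,\mu\})\le\lambda_G$. Hence

$$u_\mu(x)\in B\quad\text{for all }x. \tag{5}$$

> **Algorithm 3.1**
>
> **Step 0.** Given $z$ and $\varepsilon\in(0,\frac12]$, set
> $$\theta=\sqrt{\varepsilon/2},\quad J=\Big\lceil\log_2\frac1\theta\Big\rceil,\quad\beta=\frac{3-\sqrt\theta}{3+\sqrt\theta},\quad T=\Big\lceil\frac3{\sqrt\theta}\ln\frac{1080\,\Lambda^2}{\lambda_{\min}^2\theta^{11}}\Big\rceil.$$
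> Write $\mu_j=2^{-j}$. Set $j=0$ and $I_G=[1,\infty)$ for all $G$.
>
> **Step 1.** Compute $d$ from (4), set $x=y=z$, and repeat $T$ times:
> $$x_i^+=y_i-\frac{(y+u_I(y)-z)_i}{d_i}\ \ \text{for all }i,\qquad y=x^++\beta(x^+-x),\qquad x=x^+.$$
>
> **Step 2.** If $j=J$, return $\tilde x=z-u_{\mu_J}(x)$.
>
> **Step 3.** Put $\bar c_G=\max\{s_G(x),\mu_j\}$ and $I_G=\big[\max\{\mu_{j+1},\bar c_G/4\},\,2\bar c_G\big]$. Increase $j$ by one and return to Step 1.

**Remark 3.1** (i) Each repetition in Step 1 is one sweep and costs $O(N+\sum_G|G|)$ operations. For (1), Algorithm 3.1 is a sweep method in the sense of Definition 2.2.

(ii) The form of (4) comes from reweighted least squares; see [1]. Bubeck, Cohen, Lee and Li [6] use a homotopy for $\ell_p$ regression in which the loss is extended quadratically outside intervals, and we borrow that device. Lemma 4.2 below is the standard comparison argument for monotone subhomogeneous maps [11]. It allows a constant homotopy step in every dimension. Liu, Sidford and Tu [12] use $\ell_\infty$ path following for $M$-matrix scaling, with linear system solves at each step.

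## 4 The convergence of Algorithm 3.1

We need three lemmas, on conditioning, on the effect of halving the floor, and on the error. Write $\|x\|_d^2=\sum_id_ix_i^2$.

**Lemma 4.1** *The map $x\mapsto x+u_I(x)-z$ is the gradient of a strongly convex function $Q_I$ that is $1$-smooth for $\|\cdot\|_d$. If every $G$ satisfies $h_G\le8l_G$ or $l_G\ge1$, then $Q_I$ is $\frac\theta9$-strongly convex for $\|\cdot\|_d$.*

*Proof* Let $\psi_G'(s)=s\,w(c)$, where $c$ is the point of $I_G$ nearest to $s\ge0$. Differentiation shows that the required function is

$$Q_I(x)=\tfrac12\|x-z\|^2+\theta\omega\sum_G\lambda_G^2\,\psi_G(s_G(x)).$$

The function $\psi_G'$ is continuous and piecewise smooth, and it vanishes at $0$. Its derivative is $w(l_G)$ below $I_G$ and $w(h_G)$ above $I_G$. Inside $I_G$ it is $\theta w(s)$ for $s<1$ and $0$ for $s>1$. Thus $\alpha_G\le\psi_G''\le w(l_G)$, where $\alpha_G=\theta w(h_G)$ if $h_G\le1$, and $\alpha_G=0$ otherwise.

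It follows that $\psi_G(s)-\alpha_Gs^2/2$ and $w(l_G)s^2/2-\psi_G(s)$ are convex and nondecreasing. Their compositions with $s_G$ are therefore convex. Hence $\frac12\|x\|_d^2-Q_I(x)$ and $Q_I(x)-\frac12\sum_im_ix_i^2$ are convex, where

$$m_i=1+\frac1{\theta\omega}\sum_{G\ni i}\alpha_G .$$

This proves the first claim.

For the second, we show $m_i\ge\theta d_i/9$. A group with $h_G\le1$ has $h_G\le8l_G$, so $\alpha_G\ge\theta w(l_G)/8$. A group with $h_G>1$ has $l_G\ge\frac18$, so $w(l_G)\le8$. The latter groups and the constant term together contribute at most $1+8/\theta\le9/\theta$ to $d_i$. The inequality follows. $\square$

By Lemma 4.1, the equation $x+u_\mu(x)=z$ has a unique solution $x^\mu$. Put $c_G^\mu=\max\{s_G(x^\mu),\mu\}$.

**Lemma 4.2** *For all $\mu>0$ and all $G$, we have $\frac12c_G^\mu\le c_G^{\mu/2}\le c_G^\mu$.*

*Proof* It suffices to show, for any $\mu,\mu'>0$, that

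$$\alpha:=\max_Gc^\mu_G/c^{\mu'}_G\le\max\{1,\mu/\mu'\}.$$

Suppose not. For every $G$ we have $w(c_G^\mu)\ge w(\alpha c_G^{\mu'})\ge w(c_G^{\mu'})/\alpha$. Since $\alpha>1$ and

$$x_i^\mu=\frac{z_i}{1+(\theta\omega)^{-1}\sum_{G\ni i}w(c_G^\mu)},$$

we get $|x_i^\mu|<\alpha|x_i^{\mu'}|$ whenever $z_i\ne0$. Both coordinates vanish when $z_i=0$.

Let $G$ attain the maximum. Then $c_G^\mu=\alpha c_G^{\mu'}\ge\alpha\mu'>\mu$, so $c_G^\mu=s_G(x^\mu)>0$. Therefore $c_G^\mu<\alpha s_G(x^{\mu'})\le\alpha c_G^{\mu'}$, a contradiction. $\square$

**Lemma 4.3** *If $\mu\le\theta$, then $g(x)-\langle u_\mu(x),x\rangle\le\theta^2\Lambda^2$ for every $x$.*

*Proof* With $s=s_G(x)$, the group $G$ contributes $\theta\omega\lambda_G^2$ times the factor $s\big(1-s\,w(\max\{s,\mu\})\big)$. This factor is zero for $s\ge1$ and at most $\mu$ for $s\le\mu$. In between, it equals $s(1-s^\theta)\le\theta s\ln(1/s)\le\theta$. Summing over $G$ gives the claim. $\square$

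**Theorem 4.1** *Under (A1), for every $z$ and every $\varepsilon\in(0,\frac12]$, Algorithm 3.1 returns an $\varepsilon$-solution of (2). The number of sweeps is at most*

$$(J+1)(T+1)=O\Big(\varepsilon^{-1/4}\,\log\frac1\varepsilon\,\log\frac{\Lambda}{\lambda_{\min}\varepsilon}\Big),$$

*with an absolute implied constant.*

*Proof* Note that $\theta/2<\mu_J\le\theta$. All intervals used have $l_G\ge\mu_J$, so $1\le d_i\le3/\theta^2$. They also satisfy the hypothesis in the second part of Lemma 4.1.

We show by induction that at stage $j$, with $\mu=\mu_j$,

$$c_G^{\mu}\in I_G\subset[\mu,\infty)\quad\text{for all }G. \tag{6}$$

This is clear for $j=0$. If (6) holds, the point of $I_G$ nearest to $s_G(x^\mu)$ is $c_G^\mu$. Thus $u_I(x^\mu)=u_\mu(x^\mu)$, and $x^\mu$ minimizes $Q_I$.

Step 1 is the method of Lemma 2.2 for $Q_I$ in the norm $\|\cdot\|_d$, with $\sigma=\theta/9$. By (5), $\|z-x^\mu\|\le\Lambda$. The output $x$ of Step 1 therefore satisfies

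$$\|x-x^\mu\|^2\le\frac{10}\theta\cdot\frac3{\theta^2}\,e^{-T\sqrt\theta/3}\Lambda^2\le\Big(\frac{\theta^4\lambda_{\min}}6\Big)^2. \tag{7}$$

Hence $|\bar c_G-c_G^\mu|\le\theta^3/6\le\mu/2\le c_G^\mu/2$, that is, $c_G^\mu\in[\frac23\bar c_G,2\bar c_G]$. Lemma 4.2 gives $c_G^{\mu/2}\in[\frac13\bar c_G,2\bar c_G]$. Since also $c_G^{\mu/2}\ge\mu/2$, (6) holds at the next stage.

Now let $\mu=\mu_J$. By (5), $\tilde x\in z-B$. By the first part of Lemma 4.1, the map $x\mapsto x+u_\mu(x)-z$ is $(3/\theta^2)$-Lipschitz. It vanishes at $x^\mu$, so (7) gives $\|x-\tilde x\|\le\theta^2\Lambda/2$. The function $g-\langle u_\mu(x),\cdot\rangle$ is $2\Lambda$-Lipschitz. With Lemma 4.3 we conclude that

$$\operatorname{gap}(\tilde x)\le\theta^2\Lambda^2+2\Lambda\|x-\tilde x\|\le2\theta^2\Lambda^2=\varepsilon\Lambda^2.\qquad\square$$

## 5 A lower bound for all sweep methods

In Sections 5 and 6, $g$ is the penalty (1). The *graph* of a matrix has its nonzero rows and columns as vertices and its nonzero entries as edges. A path with vertices $v_0,\dots,v_\ell$ has edges $e_j=v_{j-1}v_j$. For example, a $p\times p$ bidiagonal matrix gives a path with $2p-1$ edges.

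The next lemma shows that changing one entry can move the solution by order $j^{-2}$ at distance $j$.

**Lemma 5.1** *Let $\lambda_{\rm row}=\lambda_{\rm col}=1$ and $\ell\ge3$. There are matrices $Z'$ and $Z''$ whose graph is the same path with $\ell$ edges, which differ only at $e_1$, and which satisfy*

$$\operatorname{prox}_g(Z')_{e_j}=x_j:=\frac1{3j(j+1)}\quad(1\le j\le\ell),\qquad\operatorname{prox}_g(Z'')=0.$$

*Proof* Define $\varphi_j\in(0,\pi/4)$ by $\tan\varphi_j=x_{j+1}/x_j=j/(j+2)$. Give $Z'$ the entries

$$z_1=x_1+1+\cos\varphi_1,\qquad z_\ell=x_\ell+\sin\varphi_{\ell-1}+1,$$

$$z_j=x_j+\sin\varphi_{j-1}+\cos\varphi_j\quad(1<j<\ell).$$

These equations are the optimality conditions of (2) at $(x_j)$.

The derivative of $\sin(\arctan t)$ is at least $2^{-3/2}$ on $[0,1]$. So for $j\ge2$,

$$\sin\varphi_j-\sin\varphi_{j-1}\ge\frac1{\sqrt2\,(j+1)(j+2)}\ge x_j .$$

Hence $z_j\le\sin\varphi_j+\cos\varphi_j\le\sqrt2$ for $1<j<\ell$, and $z_\ell\le1+1/\sqrt2$.

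Obtain $Z''$ by replacing $z_1$ with $1$. Within its unit ball, an interior vertex can absorb up to $1/\sqrt2$ from each of its two edges, and an end vertex can absorb up to $1$. Thus $Z''\in B$, and its proximal point is $0$. $\square$

The following proof uses colour refinement, a standard tool for bounding the power of message passing; see [15].

**Theorem 5.1** *Let $\lambda_{\rm row}=\lambda_{\rm col}=1$ and $k\ge0$. There is a square matrix $Z$ of order $2k+4$ on which the output $X$ of every sweep method, after at most $k$ sweeps, satisfies*

$$\|X-\operatorname{prox}_g(Z)\|^2\ge\frac{\Lambda^2}{2304\,(k+2)^4}.$$

*In particular, $X$ is not an $\varepsilon$-solution if $k+2\le\varepsilon^{-1/4}/7$.*

*Proof* Put $p=k+2$ and $\ell=2p-1$. Let $Z$ be block diagonal, with the two $p\times p$ blocks $Z'$ and $Z''$ of Lemma 5.1. Then $\Lambda^2=8p$, and the proximal point is computed blockwise.

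Let the colour $\chi_0(v)$ record whether $v$ is a row or a column. Let $\chi_{t+1}(v)$ consist of $\chi_t(v)$ and the multiset of pairs $(Z_e,\chi_t(v'))$ over the edges $e=vv'$.

We claim that, for this fixed $Z$, the state at $(i,j)$ after $t$ sweeps is a function of $Z_{ij}$ and of the colours $\chi_t$ of row $i$ and column $j$. This holds for $t=0$. Suppose it holds for $t$. The colour $\chi_{t+1}$ of a row determines the multiset of pairs (entry, column colour) over its nonzero entries. It also determines this multiset over its zero entries, by subtraction from the multiset of all column colours. Hence it determines the multiset of states in the row. The same is true for columns, and the global multiset is common to all entries. This proves the claim for $t+1$.

By induction on $t$, the two copies of $v_j$ have the same colour $\chi_t$ when $j\ge t+1$. So the method has equal outputs at the two copies of $e_j$ for $p\le j\le2p-1$. The correct values there are $x_j\ge1/(12p^2)$ and $0$. The squared error is therefore at least

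$$\frac p2\cdot\frac1{144p^4}=\frac{\Lambda^2}{2304\,p^4}.$$

The last statement follows from Lemma 2.1 and $7^4>2304$. $\square$

## 6 The exact convergence rate of the Dykstra-like algorithm

The iterates (3) vanish wherever $Z$ does, so we work on the graph of $Z$. A dual point $W=(U,V)$ assigns to each vertex $v$ a vector $u_v$, indexed by the edges at $v$, with $\|u_v\|\le\lambda_v$. Here $\lambda_v$ is $\lambda_{\rm row}$ or $\lambda_{\rm col}$. Put

$$X(W)_e=Z_e-u_{v,e}-u_{v',e}\qquad(e=vv').$$

Let $X^*=\operatorname{prox}_g(Z)$, and let $S$ be the set of dual points with $X(W)=X^*$. This is the nonempty convex set of minimizers of $\|X(W)\|$.

For an integer $\ell\ge2$, write

$$q=2^{\ell-1},\qquad\delta=\frac1{2q-2}=\frac1{2^\ell-2}.$$

Error bounds whose exponent halves at each step of a reduction are due to Wang and Pang [19] and Sturm [18]. Rates for projection and Dykstra-type methods are derived from error bounds in [4,20], and chains of squarings are the classical source of bad examples. What we add is the exact exponent for (1), and a proof that the zero initialization in (3) attains it.

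**Lemma 6.1 (Error bound)** *Suppose that the graph of $Z$ has no path with more than $\ell$ edges. There is a constant $C$, depending on $Z$ and the weights, such that every dual point $W$ satisfies*

$$\operatorname{dist}(W,S)\le C\,\|X(W)-X^*\|^{1/q}.$$

*Proof* Call $v$ *tight* if $\|u_v\|=\lambda_v$ throughout $S$. By averaging, choose $W^*\in S$ with $\|u_v^*\|<\lambda_v$ at all other vertices. Put $\zeta=W-W^*$ and $\rho=\|X(W)-X^*\|\le2\Lambda$. Then

$$|\zeta_{v,e}+\zeta_{v',e}|\le\rho\quad(e=vv'),\qquad\|\zeta_v\|^2\le-2\langle u_v^*,\zeta_v\rangle\quad(v\text{ tight}). \tag{8}$$

*Part 1: splitting the tight vertices into blocks.* Let $K$ be the union of the blocks built so far, and suppose that some tight vertex lies outside $K$. Consider directions $h$ that are supported on edges with both ends outside $K$ and satisfy $h_{v,e}+h_{v',e}=0$.

No such direction has $\langle u_v^*,h_v\rangle<0$ at all tight $v\notin K$. Otherwise a small move from $W^*$ along $h$ would stay in $S$ and take those vertices off their spheres. By Gordan's theorem of the alternative, there is a nonzero $y\ge0$, supported on the tight vertices outside $K$, such that

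$$y_vu^*_{v,e}=y_{v'}u^*_{v',e}\quad\text{for all edges }e=vv'\text{ with }v,v'\notin K. \tag{9}$$

The next block $H$ is a connected component of the support of $y$. Its *level* is $1$ if it is adjacent to no earlier block. Otherwise its level is one more than the largest level of an adjacent earlier block.

Multiply the second inequality in (8) by $y_v$ and sum over $H$. By (8) and (9), an edge inside $H$ contributes $O(\rho)$ to the right-hand side. An edge to a vertex outside $H\cup K$ contributes zero. An edge to $v'\in K$ contributes $O(\rho+\|\zeta_{v'}\|)$. By induction,

$$\|\zeta_v\|=O\big(\rho^{2^{-t}}\big)\quad\text{on every block of level }t. \tag{10}$$

*Part 2: bounding the levels.* We claim that each vertex $v$ of a block $H$ of level $t$ starts a path with at least $t$ edges, whose vertices lie in $H$ or in blocks of lower level.

If $t=1$, choose $e=vv'$ with $u^*_{v,e}\ne0$. Then $v'$ lies in no earlier block, so (9) gives $v'\in H$. If $t>1$, follow a path inside $H$ to a fixed vertex adjacent to a block of level $t-1$. Cross into that block and continue by induction. This proves the claim, and all levels are at most $\ell$.

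A block of level $\ell$ is a single vertex $v$, since otherwise the construction gives a path with more than $\ell$ edges. The path from $v$ cannot be extended, so every neighbour of $v$ lies on it and has level at most $\ell-1$. By (10) and the first inequality in (8), $\|\zeta_v\|=O(\rho^{1/q})$ for all tight $v$.

*Part 3: constructing a nearby solution.* Consider the linear system $X(W')=X^*$, with $u'_v=u_v^*$ for tight $v$. It is consistent, and its residual at $W$ is $O(\rho^{1/q})$. So it has a solution $W'$ with $\sigma:=\|W'-W\|=O(\rho^{1/q})$.

Fix $\gamma>0$ with $\|u_v^*\|\le\lambda_v-\gamma$ at all non-tight vertices. Then $(\gamma W'+\sigma W^*)/(\gamma+\sigma)$ satisfies every ball constraint. It lies in $S$, at distance $O(\sigma)$ from $W$. $\square$

For the lower bound, let $\lambda_{\rm row}=\lambda_{\rm col}=1$. Take a path $v_0,\dots,v_\ell$ in which $v_0$ is a column. Let $Z^\circ$ equal $1$ on $e_1,\dots,e_{\ell-1}$, equal $2$ on $e_\ell$, and vanish elsewhere. Write $a_j$ and $b_j$ for the dual entries on $e_j$ held by $v_{j-1}$ and $v_j$, respectively. The choice $a_1=\dots=a_\ell=b_\ell=1$, with all other $b_j=0$, shows that $Z^\circ\in B$.

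The next lemma allows perturbed data, which Section 7 will need.

**Lemma 6.2** *There are $c,\rho_0>0$, depending only on $\ell$, with the following property. Let $0<\rho\le\rho_0$, and let $Z$ have the same support as $Z^\circ$, with $\|Z-Z^\circ\|_\infty\le\rho$. Then for $1\le r\le c\,\rho^{-(2-2/q)}$, the iterates (3) satisfy*

$$b_1>4\rho^{1/q}\qquad\text{and}\qquad\|X_r\|_\infty>\rho .$$

*Proof* Write $z_j=Z_{e_j}$. For $1\le j<\ell$, the update of $v_j$ is

$$(b_j,a_{j+1})\leftarrow\frac{(z_j-a_j,\ z_{j+1}-b_{j+1})}{1+y}, \tag{11}$$

where $1+y$ is the maximum of $1$ and the norm of the numerator. The end vertices are updated in the same way, with one entry each. By induction, all dual entries and all residuals $z_j-a_j-b_j$ stay nonnegative.

*Part 1: the first inequality implies the second.* Suppose $\|X_r\|_\infty\le\rho$. We use $b_j^2\le1-a_{j+1}^2\le2(1-a_{j+1})$. Since $a_\ell\ge1-2\rho$, we get $b_{\ell-1}^2\le4\rho$. For $j<\ell-1$ we get $b_j^2\le2b_{j+1}+4\rho$. Backward induction gives $b_j\le4\rho^{2^{j-\ell}}$, and in particular $b_1\le4\rho^{1/q}$.

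*Part 2: bounding the total shrinkage.* Put $\sigma_1=8\rho^{1/q}$ and $\sigma_{j+1}=\sigma_j^2+2\rho$. Then $\sigma_j=O(\rho^{2^{j-\ell}})$ for $j\le\ell$, and these numbers are below $\frac13$ if $\rho_0$ is small.

Call an update of $v_j$ *small* if it ends with $b_j\le\sigma_j$. The updates in the very first row projection are not small, because they give $b_j$ close to $1/\sqrt2$ or $1/\sqrt5$. Let $Y_j$ be the sum of $y$ over the small updates of $v_j$ in the first $r$ iterations. A small update with $y>0$ ends on the unit circle, so

$$a_{j+1}\ge1-\sigma_j^2\ge\tfrac12. \tag{12}$$

A small update of $v_{\ell-1}$ is preceded by an update of $v_\ell$, which leaves $b_\ell\ge1-\rho$. If $y>0$, then (11) and (12) give $ya_\ell=z_\ell-a_\ell-b_\ell\le\sigma_\ell$. Hence

$$Y_{\ell-1}\le2r\sigma_\ell. \tag{13}$$

Now let $1\le j\le\ell-2$. The updates of $v_j$ and $v_{j+1}$ alternate. Follow the quantity $\phi$ that equals $b_{j+1}$ just before an update of $v_j$, and $z_{j+1}-a_{j+1}$ just before an update of $v_{j+1}$. By (11), an update of $v_j$ raises $\phi$ by $ya_{j+1}$, and an update of $v_{j+1}$ lowers it by $yb_{j+1}$. In both products the dual entry is the updated one.

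Consider the truncation $\min\{\phi,\sigma_{j+1}\}\in[0,\sigma_{j+1}]$.

- An update of $v_j$ never lowers it. A small update with $y>0$ ends with $\phi\le\sigma_{j+1}$ by (12), so it raises the truncation by at least $y/2$.
- An update of $v_{j+1}$ lowers it only if that update is small, and then by at most $\sigma_{j+1}y$.

Summing these changes gives

$$Y_j\le2\sigma_{j+1}(1+Y_{j+1}). \tag{14}$$

From (13) and (14),

$$Y_1=O(\sigma_2+r\,\sigma_2\cdots\sigma_\ell)=O\big(\rho^{2/q}+r\rho^{2-2/q}\big).$$

Choose $c$ and $\rho_0$ so that $Y_1<\ln2$ in the stated range.

*Part 3: conclusion.* Since $v_1$ is a row, its first update leaves $b_1>\sigma_1$. Residuals are nonnegative, so each later update divides $b_1$ by at most $1+y$. Counting from the last update of $v_1$ that is not small, we obtain $b_1>\sigma_1e^{-Y_1}>4\rho^{1/q}$. $\square$

**Theorem 6.1** *Let $W_r=(U_r,V_r)$ and $X_r$ be generated by (3).*

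*(i) For every $Z$, $\operatorname{gap}(X_r)=O(\Lambda^2/r)$, with an absolute constant.*

*(ii) Suppose that the graph of $Z$ has no path with more than $\ell$ edges, where $\ell\ge2$. Then, with constants depending on $Z$ and the weights,*

$$\operatorname{dist}(W_r,S)=O(r^{-\delta}),\qquad\|X_r-X^*\|^2=O(r^{-1-2\delta}),\qquad\operatorname{gap}(X_r)=O(r^{-1-\delta}).$$

*(iii) For unit weights and $Z=Z^\circ$, there is $c>0$ such that, for all large $r$,*

$$\operatorname{dist}(W_r,S)\ge c\,r^{-\delta},\qquad\operatorname{gap}(X_r)\ge\|X_r-X^*\|^2\ge c\,r^{-1-2\delta}.$$

*In particular, taking $\ell=2n-1$, the worst-case order of $\|X_r-X^*\|^2$ on $n\times n$ matrices, $n\ge2$, is exactly $r^{-1-1/(4^{n-1}-1)}$.*

*Proof* Put $\Phi_r=\frac12\|X_r\|^2-\frac12\|X^*\|^2$ and $\Delta_r=\|V_r-V_{r-1}\|$. Since $X^*$ has least norm in $Z-B$, we have $\Phi_r\ge\frac12\|X_r-X^*\|^2$. Both steps of (3) are exact block minimizations, so

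$$\Phi_{r-1}-\Phi_r\ge\tfrac12\Delta_r^2\qquad(r\ge2). \tag{15}$$

The matrix $X_r'=Z-U_r-V_{r-1}$ is normal to the product of the row balls at $U_r$. Likewise, $X_r$ is normal to the product of the column balls at $V_r$. For $(U^*,V^*)\in S$, convexity gives

$$\Phi_r\le\langle X_r,U^*-U_r+V^*-V_r\rangle\le\langle X_r-X_r',U^*-U_r\rangle\le\Delta_r\|U^*-U_r\|. \tag{16}$$

The same normality shows that $\operatorname{gap}(X_r)=g_1(X_r)-\langle U_r,X_r\rangle$, and that $g_1-\langle U_r,\cdot\rangle$ vanishes at $X'_r$. Hence $\operatorname{gap}(X_r)\le2\Lambda\Delta_r$, and $\Delta_1\le\Lambda$. The map $V_{r-1}\mapsto V_r$ is nonexpansive, so $\Delta_r$ is nonincreasing. Summing (15), we obtain

$$\operatorname{gap}(X_r)\le4\Lambda\sqrt{\Phi_{\lfloor r/2\rfloor}/r}\qquad(r\ge2). \tag{17}$$

We use the following elementary fact. If $\Phi_r^{1+a}\le C(\Phi_{r-1}-\Phi_r)$ with $0<a\le1$ and $\Phi_r>0$, then

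$$\Phi_r^{-a}-\Phi_{r-1}^{-a}\ge\min\{a/(4C),\ (2^a-1)\Phi_1^{-a}\}.$$

The first bound holds when $\Phi_r\ge\Phi_{r-1}/2$, by the mean value theorem, and the second holds otherwise. Thus $\Phi_r=O(r^{-1/a})$.

(i) By (16), $\Phi_r\le2\Lambda\Delta_r$, so $\Phi_1\le2\Lambda^2$. By (15), the fact applies with $a=1$ and $C=8\Lambda^2$. Now use (17).

(ii) By (16) and Lemma 6.1, $\Phi_r=O(\Delta_r\Phi_r^{1/(2q)})$. By (15), the fact applies with $a=1-1/q$, and $1/a=1+2\delta$. The three estimates follow from this, Lemma 6.1 and (17).

(iii) Here $X^*=0$. Part 1 of the proof of Lemma 6.2, with $\rho=0$, shows that $b_1=0$ on $S$. Apply Lemma 6.2 with $\rho=(c/r)^{q/(2q-2)}$, and then Lemma 2.1. $\square$

**Remark 6.1** The exponent $1/q$ in Lemma 6.1 is also sharp. A larger one would improve (ii) and contradict (iii).

## 7 The total inner cost of solving (P)

Fix $\vartheta\in(0,\frac14)$ and stepsizes $t_k\in[t_{\min},t_{\max}]$, where $t_{\min}>0$. At outer iteration $k$, an inner solver is applied to $\operatorname{prox}_{t_kg}(x^k-t_k\nabla f(x^k))$. Let $\operatorname{gap}_k$ denote the gap of this subproblem. The next iterate is the first candidate $\tilde x$ with

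$$\operatorname{gap}_k(\tilde x)\le\vartheta\|\tilde x-x^k\|^2. \tag{18}$$

By Lemma 2.1, this is the criterion (20)–(21) of [9], with $\varepsilon_k=\operatorname{gap}_k/t_k$ and $\vartheta=\tau/(1+\theta_2)$ in their notation. Their adaptive stepsizes lie between $\min\{t_0,c_1/L\}$ and $t_0\prod_k(1+\gamma_k)<\infty$ [9, Lemma 4.1]. So their algorithms NIPG1 and NIPG2 are covered.

The candidates are either the iterates (3), restarted from $V_0=0$ as in [9], or the outputs of Algorithm 3.1 for $\varepsilon=2^{-1},2^{-2},\dots$. Along the resulting run, put

$$A=\sum_k\|x^{k+1}-x^k\|^2/t_k^2 .$$

To terminate at accuracy $\eta$, we also accept a candidate with $\operatorname{gap}_k\le\vartheta t_k^2\eta^2$, and we stop once $\|x^{k+1}-x^k\|\le t_k\eta$. This changes only the last step of the run.

**Theorem 7.1** *Let Assumption 1 hold, let $0<\eta\le\Lambda$, and put $\varepsilon_0=\vartheta\eta^2/\Lambda^2$.*

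*(i) If $t_{\max}\le1/L$, then $A\le4(F(x^0)-F_*)/t_{\min}$. For NIPG1 and NIPG2, $A<\infty$ whenever (P) has a minimizer and $f$ is Quacavex, that is, its derivative along every segment is quasiconvex.*

*(ii) If $A<\infty$, the method stops after at most $K=1+A/\eta^2$ outer iterations. Its output $x$ admits $\nu\in\nabla f(x)+\partial_\epsilon g(x)$ with $\|\nu\|\le(1+Lt_{\max})\eta$ and $\epsilon\le\vartheta t_{\max}\eta^2$.*

*(iii) If $A<\infty$, the total number of sweeps with Algorithm 3.1 is*

$$O\Big(K\varepsilon_0^{-1/4}\log^2\frac{\Lambda}{\lambda_{\min}\varepsilon_0}\Big),$$

*which is $O(\eta^{-5/2}\log^2(1/\eta))$ as $\eta\to0$. For (1) with the inner solver (3), it is $O(K/\varepsilon_0)=O(\eta^{-4})$.*

*Proof* (i) Lemma 2.1, (18) and the Lipschitz continuity of $\nabla f$ give

$$F(x^k)-F(x^{k+1})\ge\Big(\frac{1-\vartheta}{t_k}-\frac L2\Big)\|x^{k+1}-x^k\|^2\ge\frac{\|x^{k+1}-x^k\|^2}{4t_k}.$$

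Summing proves the first claim. Under the assumptions of the second claim, [9, Theorem 4.1(ii)] states that $\sum_k\|\tilde x^k-x^k\|^2<\infty$, and here $\tilde x^k=x^{k+1}$.

(ii) Each step but the last contributes more than $\eta^2$ to $A$. At the last step, $\operatorname{gap}_k\le\vartheta t_k^2\eta^2$. Apply Lemma 2.1 and take $\nu=(x^k-x^{k+1})/t_k+\nabla f(x^{k+1})-\nabla f(x^k)$.

(iii) For the penalty $t_kg$, the constant $\Lambda$ becomes $t_k\Lambda$. Hence any $\varepsilon_0$-solution is accepted. Apply Theorem 4.1 and sum over the geometrically decreasing tolerances, or apply Theorem 6.1(i). $\square$

The last bound is nearly attained on small matrices.

**Theorem 7.2** *Fix $n\ge3$, $\vartheta$, $t_{\min}$ and $t_{\max}$, and let $g$ be (1) on $\mathbb R^{n\times n}$ with unit weights. There is $c>0$ such that, for every sufficiently small $\eta$, some convex quadratic $f$ with $L\le1$ and $F(0)-F_*=\frac92$ has the following property. Every run from $X^0=0$ that uses (18) and the cold-started inner solver (3) performs at least*

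$$c\,\eta^{-4+2^{5-2n}}$$

*inner iterations before it reaches an $\eta$-stationary point.*

*Proof* Place $Z^\circ$, with $\ell=2n-3$, in the leading block of order $n-1$. Then $2/q=2^{5-2n}$. For a matrix $X$, write $\xi=X_{nn}$, and let $x$ denote $X$ with that entry set to zero. Put $\kappa=\min\{1,1/(2t_{\max})\}$, assume $\eta^2\le\kappa$, and define

$$f(X)=\frac\kappa2\|x\|^2-\langle Z^\circ,x\rangle+\frac{\eta^2}2\xi^2-(2+3\eta)\xi .$$

The matrix $Z^\circ$ with an additional entry $2$ at $(n,n)$ lies in $B$. Hence $F(X)\ge\frac12\eta^2\xi^2-3\eta\xi\ge-\frac92$, with equality at $x=0$, $\xi=3/\eta$. All iterates are supported on the path and on $(n,n)$, and (3) acts separately on these two parts.

*Part 1: there are many outer iterations.* Put $h_k=3\eta-\eta^2\xi^k$. By induction, $\xi^k\ge0$ and $0<h_k\le3\eta$. The entry $(n,n)$ is solved exactly by the first inner iteration, which gives

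$$\xi^{k+1}=\xi^k+t_kh_k,\qquad h_{k+1}=(1-t_k\eta^2)h_k.$$

Thus $h_k\ge\frac32\eta$ for $k\le1/(2t_{\max}\eta^2)$.

Every $\epsilon$-subgradient of $g$ lies in $B$, so its entries are at most $2$. The entry $(n,n)$ of any $\nu\in\nabla f(X^k)+\partial_\epsilon g(X^k)$ is therefore at most $-h_k$. None of these iterates is $\eta$-stationary.

*Part 2: each of them is expensive.* Write $t=t_k$, $a=t\kappa\le\frac12$, $x=x^k$ and $x'=x^{k+1}$. On the path, the input of the inner solver is $(1-a)x+tZ^\circ$. Since $g(x')\ge\langle Z^\circ,x'\rangle$, criterion (18) gives

$$\|x'\|^2-(1-a)\langle x,x'\rangle\le\operatorname{gap}_k\le\vartheta\big(\|x'-x\|^2+9t^2\eta^2\big).$$

Twice the left-hand side equals $(1+a)\|x'\|^2-(1-a)\|x\|^2+(1-a)\|x'-x\|^2$. Since $1-a\ge2\vartheta$, we get

$$(1+a)\|x'\|^2\le(1-a)\|x\|^2+\tfrac92t^2\eta^2 .$$

By induction, $\|x^k\|\le M\eta$ for all $k$, where $M^2=9t_{\max}/(4\kappa)$.

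Divide the subproblem by $t$ and put $\rho=M\eta/t_{\min}$. On the path, the scaled input is within $\rho$ of $Z^\circ$, and the accepted scaled output has norm at most $\rho$. By Lemma 6.2, this takes more than $c\rho^{-(2-2/q)}$ inner iterations. Multiplying by the number of outer iterations in Part 1 completes the proof. $\square$

**Remark 7.1** For $n=6$ the lower bound is already of order $\eta^{-(4-1/128)}$. The near equality of inner and outer counts observed in [9] is therefore a property of the tested instances and accuracies. The relative error criterion does not guarantee it.

## 8 Conclusions

Among sweep methods, the worst-case cost of certifying an error $\varepsilon\Lambda^2$ in the row–column proximal problem is $\varepsilon^{-1/4}$ sweeps, up to logarithmic factors in the accuracy and in $\Lambda/\lambda_{\min}$. The upper bound holds for arbitrary overlapping Euclidean groups. The Dykstra-like algorithm can need nearly $\varepsilon^{-1}$ iterations, and its worst-case asymptotic rate is determined by a longest-path length. Replacing it lowers the worst-case inner cost of relative-error proximal gradient methods from nearly $\eta^{-4}$ to $\eta^{-5/2}$, up to logarithms.

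We have not determined whether the logarithms in Theorem 4.1 are necessary, or whether warm starts can lower the total exponent $5/2$. The constants in Algorithm 3.1 were chosen for the proof, and we have not tested it numerically.
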